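\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{The Honest Share Needed to Make Cooperation Unique in an Overlapping-Generations Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the overlapping-generations game of Li and Lukyanov, defection by all strategic agents is an equilibrium unless the honest share $\pi$ exceeds $1-1/b$, where $b$ is the temptation payoff. We ask how much honesty is needed when the record can be redesigned and may depend on both actions and on the partner's record. Let exploitation losses have a continuous distribution $F$ whose largest value is below $b$. Some record system makes all young agents cooperate in every equilibrium if and only if $\pi+(1-\pi)F(\ell)>\ell/b$ for all $\ell\in[0,b-1]$. A single calendar-dependent system with three labels succeeds whenever any system does. It is independent of $\pi$, $b$, and $F$, and it never stigmatizes honest behavior. With losses uniform on $[0,1]$, every positive honest share suffices, and the rule can be made time-invariant if it may depend on $b$. That rule occasionally endorses known defectors. With uniform losses, $b>3$, and few honest agents, no two-label system that spares honest behavior succeeds.
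\end{abstract}

\section{Introduction}\label{sec:intro}

A trade association that keeps records of its members' conduct faces two problems. The first is to make cooperation an equilibrium. The second is to prevent a situation in which nobody cares about a good record because nobody expects it to be honored. Members who honor good records on principle should help with the second problem, since they give a record some value under the most pessimistic expectations. How many such members does the best record system need?

We pose the question in the game of \citet{LiLukyanov2025}. Agents play one Prisoner's Dilemma when young and another when old. A share $\pi$ are honest and cooperate unless the partner is stigmatized. The others gain $b>1$ from exploiting a cooperator and suffer a private loss when exploited. They always defect when old, so the issue is what they do when young. Li and Lukyanov study a record that stigmatizes defection against a cooperator. They show that defection by all strategic agents is a stationary equilibrium exactly when $\pi\leq1-1/b$. At $b=3$, it survives even if two thirds of the population are honest. They also observe that a clear record is evidence of honesty.

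That selection effect is an obstacle to redesign. When few strategic agents cooperate, a label earned by cooperating is held disproportionately by honest agents. The label then identifies partners who can be exploited, and this discourages the very agents who would otherwise be the first to honor it.

We find the exact honest share at which the obstacle can be overcome. Suppose losses have a continuous distribution $F$ whose largest value is below $b$, and let
\begin{equation}\label{eq:threshold}
\pi^*=1-\frac1M,\qquad
M=\max_{0\leq\ell\leq b-1}\frac{1-F(\ell)}{1-\ell/b}.
\end{equation}
If $\pi\leq\pi^*$, every record system has an equilibrium in which at most a fraction $1-1/b$ of the young cooperate at each date. This holds however much history the system stores, discloses, or hides. If $\pi>\pi^*$, a system with three labels makes all young agents cooperate at every date in every equilibrium, stationary or not. It follows a fixed calendar, and the same system works for all parameters above the threshold.

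In the uniform specification of Li and Lukyanov, $\pi^*=0$ for every $b$. For this case we also give a rule without a calendar. An agent who meets an \emph{endorsed} partner is endorsed if she cooperates and stigmatized if she defects. Everyone else receives a \emph{neutral} label, with one exception: an agent who defects against a neutral partner is endorsed with a small probability. The exception places known strategic agents among the endorsed, and in a steady state it cancels the selection effect exactly. The probability can be chosen from $b$ alone. Equilibrium behavior is then unique for every $\pi>0$ and every initial distribution of labels, and young cooperation converges to one.

These systems use more information than the original record. They consult the partner's label, and they register a young agent's action even when her partner defects. We show that the latter ability is indispensable when $\pi\leq1-1/b$. We also show why a third label is useful. With uniform losses, $b>3$, and few honest agents, two labels can make cooperation unique only by sometimes stigmatizing honest behavior.

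Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} defines record systems. Section~\ref{sec:threshold} establishes the threshold. Section~\ref{sec:uniform} presents the time-invariant rule, Section~\ref{sec:simple} examines simpler records, and Section~\ref{sec:errors} adds errors and discounting. Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Related literature}\label{sec:literature}

The environment, the selection effect, and the benchmark $1-1/b$ are due to \citet{LiLukyanov2025}. They characterize stationary symmetric equilibria under one stigma rule and its randomly cleared variants. We optimize over rules and require cooperation in all equilibria.

Labels that depend on the partner's label go back to \citet{Sugden1986}, \citet{Kandori1992}, and \citet{OkunoPostlewaite1995}. Our treatment of endorsed and stigmatized partners is their idea of punishing defectors while excusing punishers. Later work determines which records can support cooperation in some equilibrium \citep{Bhaskar1998,ClarkFudenbergWolitzky2021,Pei2024}. Repetition of the stage-game equilibrium remains an equilibrium in those models. \citet{HellerMohlin2018} add a small fraction of commitment types and obtain an essentially unique stationary way to support cooperation, but defection is still a perfect equilibrium outcome. Our positive results eliminate the uncooperative equilibria.

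Two earlier uses of records are close to ours. \citet{BhaskarThomas2019} pool histories so that the composition of the bad label makes punishment credible. We manage the composition of the good label so that rewards are delivered. \citet{Tirole1996} shows that an amnesty can release a group from a bad collective reputation. The amnesty in Section~\ref{sec:simple} works through anticipation and is never applied on the equilibrium path.

The uniqueness argument is a contagion argument. As in \citet{KrepsEtAl1982}, it starts from commitment types. Our condition on $F$ resembles the cascade conditions of \citet{Granovetter1978} and \citet{BaligaSjostrom2004}. Designing information to produce contagion is the subject of \citet{HalacLipnowskiRappoport2021} and \citet{MorrisOyamaTakahashi2024}. The nearest dynamic result is that of \citet{KohSanguanmooUzui2024}, who uniquely implement the largest equilibrium of a coordination game by promising to release information if play deteriorates. Our systems also act only off the equilibrium path. Their designer, however, responds to aggregate play and has information about an exogenous state that can make the desired action dominant. Here no belief makes cooperation dominant for a strategic agent, records are updated match by match, and all information is produced by equilibrium behavior. A gap between partial and unique implementation remains, and it consists exactly of the honest shares $\pi\leq\pi^*$.

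\section{Model and terminology}\label{sec:model}

\subsection{Demography, types, and payoffs}

At each date $t=0,1,\ldots$, a unit mass of young agents is matched at random with a unit mass of old agents. The young at $t$ are the old at $t+1$.\footnote{Li and Lukyanov have two populations, with the young of each meeting the old of the other. That economy consists of two sequences of cohorts that never interact. We study one sequence, so our results require no symmetry between the populations.} Partners simultaneously choose $C$ or $D$.

An agent is honest with probability $\pi\in(0,1)$ and strategic otherwise. A strategic agent privately learns her loss $\ell$ at entry and maximizes the sum of her two stage payoffs,
\[
\begin{array}{c|cc}
 & \text{partner }D & \text{partner }C\\
\hline
D & 0 & b\\
C & -\ell & 1
\end{array}
\qquad b>1.
\]
Write $c=b-1$. Types and losses are independent across agents. Throughout, the distribution function $F$ of losses is continuous on $\mathbb R$ and satisfies
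\begin{equation}\label{eq:F}
F(0)=0,\qquad F(\bar\ell)=1\quad\text{for some }\bar\ell<b.
\end{equation}
Thus an exploiter gains more than her victim loses. By \emph{uniform losses} we mean the uniform distribution on $[0,1]$, with $\bar\ell=1$.

\subsection{Record systems}

Each old agent has a \emph{file}, and her partner sees a \emph{label} derived from it. A \emph{record system} specifies:
\begin{enumerate}[label=(\alph*)]
\item a set of labels, each designated as either clear or a stigma;
\item for each date, a finite set of files and a label for each file;
\item a joint distribution of file and honesty for the initial old, with honest share $\pi$;
\item the distribution of a young agent's next file, as a function of the date, her partner's file, and the two actions.
\end{enumerate}
A file can contain the entire chain of earlier matches, and the label can reveal any part of it.

Entrants are clear. An honest agent plays $C$ against a clear partner and $D$ against a stigmatized one. Hence an old agent cooperates if she is honest and defects if she is strategic. We ignore null sets of types.

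A system is \emph{fair} if the honest initial old are clear and a young agent who acts as an honest agent would never receives a stigma. The record of Li and Lukyanov likewise never stigmatizes honest agents in equilibrium.

\subsection{Equilibrium}

Let $x_t(r)$ be the fraction of strategic young agents who cooperate on seeing label $r$ at date $t$. An old agent with that label meets cooperation with probability
\[
q_t(r)=\pi\,\mathbf 1\{r\text{ is clear}\}+(1-\pi)x_t(r),
\]
and earns $bq_t(r)$ if she is strategic. Consider a strategic young agent who assigns probability $h$ to her partner's being honest. Let $w$ be the expected value of $q_{t+1}$ at her next label after $C$, minus the same expectation after $D$. Her gain from cooperating is
\begin{equation}\label{eq:Delta}
\Delta(\ell)=bw-\bigl[hc+(1-h)\ell\bigr].
\end{equation}

An \emph{equilibrium} specifies, for each date and label, a strategy for the strategic young and a belief about the partner's file and honesty. Strategies are optimal at every label. Beliefs obey Bayes' rule at labels of positive mass and are otherwise unrestricted. Aggregate play is deterministic but need not be stationary. Every system has an equilibrium, as shown in Appendix~\ref{app:necessity}.

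The \emph{cooperation rate} $R_t$ is the fraction of all young agents who play $C$ at $t$. A system \emph{implements cooperation} if $R_t=1$ at every date in every equilibrium.

\section{The minimal honest share}\label{sec:threshold}

Our constructions use the labels $E$ (endorsed), $N$ (neutral), and $S$ (stigmatized). The first two are clear, and files coincide with labels. Table~\ref{tab:rule} defines a fair system for any two sequences of probabilities $(\gamma_t)$ and $(\eps_t)$. Unless stated otherwise, all the initial old are endorsed.

\begin{table}[ht]
\centering
\caption{The young agent's next label}
\label{tab:rule}
\begin{tabular}{lll}
\toprule
Partner's label & She plays $C$ & She plays $D$\\
\midrule
$E$ & $E$ & $S$\\
$S$ & $N$ & $N$\\
$N$ & $E$ with probability $\gamma_t$, else $N$ & $E$ with probability $\eps_t$, else $N$\\
\bottomrule
\end{tabular}
\end{table}

Write $x_t=x_t(E)$ and $q_t=q_t(E)$, and let $h_t$ be the belief that an endorsed partner is honest. Let $m_t$ and $n_t$ be the masses of endorsed and neutral old agents. Put
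\begin{equation}\label{eq:sigma}
\sigma=1-\frac{\max\{c,\bar\ell\}}{b}\in(0,1).
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that meeting $E$ leads to $E$ after $C$ and to $S$ after $D$, and that the next label of an agent who meets $S$ does not depend on her action. In every equilibrium:
\begin{enumerate}[label=(\roman*)]
\item $q_t(S)=0$, and $w=q_{t+1}$ for an agent who meets $E$ at date $t$.
\item If $q_{t_0}<1$, then $q_t\leq1-\sigma$ for all $t>t_0$.
\item If losses are uniform and $q_t<1$, then $bq_{t+1}\leq ch_t+(1-h_t)x_t$.
\end{enumerate}
\end{lemma}

Any defection against an endorsed partner must therefore be supported by the expectation of substantial defection at all later dates. It is enough to refute that expectation at one distant date. The \emph{universal system} does so with the following calendar. For each integer $k\geq2$, set
\begin{equation}\label{eq:calendar}
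\gamma_{k^3}=k^{-k-1},\qquad
\eps_{k^3+j}=k^{\,j-k-1}\quad(j=1,\ldots,k).
\end{equation}
All other $\gamma_t$ and $\eps_t$ are zero.

\begin{theorem}\label{thm:threshold}
Let $b>1$, let $F$ be continuous and satisfy \eqref{eq:F}, and define $\pi^*$ by \eqref{eq:threshold}.
\begin{enumerate}[label=(\roman*)]
\item If $\pi>\pi^*$, the universal system implements cooperation.
\item If $\pi\leq\pi^*$, every record system has an equilibrium with $R_t\leq1-1/b$ at every date.
\end{enumerate}
\end{theorem}

The inequality $\pi>\pi^*$ is equivalent to
\begin{equation}\label{eq:H}
\pi+(1-\pi)F(\ell)>\frac{\ell}{b}\qquad\text{for all }\ell\in[0,c].
\end{equation}
To see why this is the relevant condition, note that the cost of cooperating in \eqref{eq:Delta} is an average of $c$ and $\ell$. A reward $bw$ below $c$ attracts the most cooperators when the partner is known to be strategic, and it then attracts the fraction $F(bw)$. A reward above $c$ attracts everyone when the partner is known to be honest. Condition \eqref{eq:H} says that, under the most favorable beliefs, each reward up to $c$ generates a larger reward for the preceding cohort. If it fails, no beliefs can carry the process past the point of failure.

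The difficulty in part (i) is to produce those beliefs in every equilibrium, including equilibria in which the endorsement is earned only by the honest. The calendar does this in three stages. First comes a long pause, during which persistent defection would make the endorsed class very small. Next the system endorses a few agents who cooperated with neutral partners. They had almost no incentive to do so and are therefore almost all honest. Finally it endorses defectors, in numbers that grow by a factor of $k$ each period. Each intake swamps the inherited endorsements, whatever agents do against endorsed partners. Thus $h_t$ is close to one for one date and then close to zero for $k$ dates.

Incentives travel in the opposite direction. Working backward through the $k$ dates raises the reward above $c$. The cohort before them faces almost surely honest partners and cooperates fully. By Lemma~\ref{lem:chain}, so does every earlier cohort. On the equilibrium path everyone stays endorsed.\footnote{The blocks grow only because the system is not tailored to the parameters. For given $(\pi,b,F)$, the proof applies equally to one sufficiently large block, preceded by $k^2$ dates of pause and repeated periodically.}

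Since $1\leq M\leq b$, the threshold lies between zero and $1-1/b$. It equals $1-1/b$ exactly when $F(c)=0$, and it equals zero exactly when $F(\ell)\geq\ell/b$ on $[0,c]$. For an intermediate example, take $F(\ell)=\ell^2$ on $[0,1]$ and $b\geq2$. Then
\[
\pi^*=\tfrac12\Bigl(1-\sqrt{1-b^{-2}}\Bigr),
\]
which is about $0.029$ at $b=3$. In this example greater temptation lowers the required honest share, because $b$ is also the prize for reaching old age with a good label.

\section{A time-invariant record for uniform losses}\label{sec:uniform}

With uniform losses, $\pi^*=0$ and $\sigma=\min\{1,b-1\}/b$. In this case the calendar can be dropped. The \emph{$\eps$-rule} is the system in Table~\ref{tab:rule} with $\gamma_t=0$ and $\eps_t=\eps$ at all dates.

\begin{theorem}\label{thm:uniform}
Let losses be uniform, $b>1$, and $0<\eps\leq\sigma^2/4$. For every $\pi\in(0,1)$ and every initial distribution of labels, every equilibrium under the $\eps$-rule has
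\[
x_t(E)=1,\qquad x_t(N)=x_t(S)=0\qquad\text{for all }t.
\]
Consequently $R_t\geq1-[1-\eps(1-\pi)]^{t-1}$ for $t\geq1$. If the initial old are endorsed, the rule implements cooperation.
\end{theorem}

Under this rule an honest agent is endorsed if and only if her partner was. Bayes' rule therefore gives
\[
h_{t+1}=\frac{\pi m_t}{m_{t+1}}.
\]
The intake of defectors keeps $m_t$ from vanishing. In a steady state the posterior is then exactly $\pi$, however little strategic cooperation there is. With $h_t=\pi$, equation \eqref{eq:Delta} yields
\[
x_t=\min\Bigl\{1,\ \frac{\pi}{1-\pi}+bx_{t+1}\Bigr\},
\]
whose only solution in $[0,1]$ is $x_t=1$ at all dates.

Outside a steady state, a fall in cooperation shrinks the endorsed class, raises the posterior, and can discourage cooperation further. The proof bounds this feedback. The posterior can be far above $\pi$ only if the endorsed class has first been built up by high cooperation. In the long run, the highest posterior is too low to offset the reward from the highest level of cooperation.

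The rule does not forgive in the sense of \citet{LiLukyanov2025}, who show that randomly erasing a stigma weakens incentives. An agent who defects against an endorsed partner is always punished. The lottery is open only to agents who meet neutral partners, and it serves to change what an endorsement reveals.

\section{Simpler records}\label{sec:simple}

Call a system \emph{complaint-based} if a young agent's action does not affect her file when her partner defects. The record of Li and Lukyanov is complaint-based and has a single clear label. The next result shows that each feature limits what can be achieved.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\pi\leq1-1/b$, every complaint-based system has an equilibrium in which all strategic agents defect.
\item Let losses be uniform, $b>3$, and $\pi\leq\frac12-\frac1{b-1}$. Every fair system with a single clear label has an equilibrium with $R_t\leq2\pi$ at every date. So does every fair system with at most two labels.
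\end{enumerate}
\end{proposition}

Part (ii) allows hidden files and arbitrary dependence on the date. Its logic is that a fair system puts all honest agents under its one clear label. Severe punishment of one cohort removes strategic agents from that label and makes it a tempting target for the next cohort. The system therefore cannot give strong incentives to two consecutive cohorts, and cooperation cannot build up backward. In this parameter range, three labels are the minimum for a fair system.

Without fairness, two labels suffice. The \emph{amnesty system} has labels $E$ and $S$, starts with everyone endorsed, and treats meetings with $E$ as in Table~\ref{tab:rule}. An agent who meets $S$ is endorsed with the probability $\eps_t$ given by \eqref{eq:calendar} and otherwise inherits the stigma, regardless of her action.

\begin{proposition}\label{prop:amnesty}
With uniform losses, the amnesty system implements cooperation for every $b>1$ and $\pi\in(0,1)$.
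\end{proposition}

An indiscriminate amnesty brings the posterior close to $\pi$, which is enough under uniform losses. It requires a large pool of unendorsed agents to draw from. The neutral label supplies such a pool without stigmatizing its members.

\section{Recording errors and discounting}\label{sec:errors}

The conclusion of Theorem~\ref{thm:uniform} does not depend on the other labels being off the equilibrium path. Suppose that an agent who cooperates with an endorsed partner is mistakenly stigmatized with probability $\eta\geq0$, and that old-age payoffs are discounted by $\delta\leq1$.

\begin{proposition}\label{prop:errors}
Let losses be uniform, $0<\eps\leq\sigma^2/16$, and $\delta(1-\eta)\geq1-\sigma^2/8$. For every $\pi\in(0,1)$ and every initial distribution of labels, every equilibrium under the $\eps$-rule has $x_t(E)=1$ and $x_t(N)=x_t(S)=0$ at all dates. Moreover,
\[
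\lim_{t\to\infty}R_t\geq\Bigl[1+\eta+\frac{\eta}{\eps(1-\pi)}\Bigr]^{-1}.
\]
\end{proposition}

The admissible errors and impatience depend on $b$ alone. In particular, mistakes may be far more common than honest agents.

\section{Conclusion}\label{sec:conclusion}

When losses are continuously distributed and the largest is below the temptation payoff, the honest share needed to make young cooperation the only equilibrium outcome is given by \eqref{eq:threshold}. Three labels attain this bound, and additional memory cannot lower it. With uniform losses the bound is zero, so the low-cooperation equilibrium of Li and Lukyanov can always be removed by changing the record. The design principle is to control who holds the good label, since that determines how costly the label is to honor.

The positive results rely on agents who reason through many future cohorts and on a record keeper who observes conduct against defectors. We have not determined the highest cooperation rate that can be guaranteed below the threshold, or treated losses larger than $b$. We also do not know whether a time-invariant system with a fixed number of labels attains $\pi^*$ for every $F$.

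\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Against $S$ we have $w=0$, so $\Delta(\ell)<0$ for every $\ell>0$ and every belief. Honest agents also defect against $S$. Thus $q_t(S)=0$, and against $E$ we have $w=q_{t+1}-q_{t+1}(S)=q_{t+1}$.

If $q_{t+1}>1-\sigma$, then $bq_{t+1}>\max\{c,\bar\ell\}$. Every type then strictly prefers $C$ against $E$ at date $t$, whatever her belief, so $q_t=1$. Hence $q_t<1$ implies $q_{t+1}\leq1-\sigma<1$, and (ii) follows by induction.

For (iii), $q_t<1$ means $x_t<1$. If the stated inequality failed, then $\Delta(x_t)>0$. Since $\Delta$ is continuous and nonincreasing, it would be positive on $[0,x']$ for some $x'\in(x_t,1]$. At least the fraction $x'>x_t$ would then cooperate, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(i)}\label{app:sufficiency}

\begin{proof}
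Fix an equilibrium. It suffices to show that $q_t=1$ for all $t$, since then $m_t=R_t=1$ at all dates. Suppose instead that $q_{t_0}<1$. By Lemma~\ref{lem:chain}, $q_t\leq1-\sigma$ for all $t>t_0$.

By \eqref{eq:H}, compactness, and uniform continuity of $F$, there is $d>0$ such that
\begin{equation}\label{eq:d}
\pi+(1-\pi)F(bv-d)\geq v+d\qquad\text{for all }v\in[0,c/b].
\end{equation}
Write $\tau=k^3$ and $a_j=k^{j-k-1}$ for $0\leq j\leq k$, so that $\gamma_\tau=a_0$ and $\eps_{\tau+j}=a_j$ for $1\leq j\leq k$. All statements below hold for sufficiently large $k$.

\emph{Step 1: masses.} Between blocks $k-1$ and $k$ there are $3k^2-4k+1\geq k^2$ dates with $\gamma_t=\eps_t=0$. At these dates $m_{t+1}=q_tm_t$. Hence
\[
m_\tau\leq m_{\tau-1}\leq(1-\sigma)^{k^2-1}=\rho_ka_0,
\qquad\text{where }\rho_k=k^{k+1}(1-\sigma)^{k^2-1}\to0.
\]
Within the block, $m_{\tau+j+1}\leq m_{\tau+j}+a_j$. Therefore
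\begin{equation}\label{eq:mass}
m_{\tau+j}\leq a_0+\sum_{i=0}^{j-1}a_i\leq3a_{j-1}=\frac{3a_j}{k}\qquad(1\leq j\leq k).
\end{equation}
The stigmatized mass at $t$ is at most $m_{t-1}$. It follows that $n_t\geq1-m_t-m_{t-1}\geq1/2$ for $\tau\leq t\leq\tau+k$.

\emph{Step 2: behavior against $N$.} For $\tau\leq t\leq\tau+k$, an agent who meets $N$ has
\[
w=(\gamma_t-\eps_t)\bigl[q_{t+1}-q_{t+1}(N)\bigr]\leq1/k.
\]
Her cost of cooperating is at least $\min\{c,\ell\}$. Since $b/k<c$, every type $\ell>b/k$ defects. Thus $x_t(N)\leq F(b/k)\leq1/2$, and $F(b/k)\to0$.

\emph{Step 3: beliefs.} At date $\tau+1$, the endorsed honest agents have mass at least $\pi a_0/2$. The endorsed strategic agents have mass at most $m_\tau+a_0F(b/k)$. Bayes' rule gives
\begin{equation}\label{eq:high}
1-h_{\tau+1}\leq\frac{2[\rho_k+F(b/k)]}{\pi}\longrightarrow0.
\end{equation}
For $1\leq j\leq k$ we have $\gamma_{\tau+j}=0$. The endorsed honest agents at $\tau+j+1$ therefore have mass $\pi m_{\tau+j}\leq3a_j/k$. The total endorsed mass is at least
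\[
a_j\,n_{\tau+j}(1-\pi)\bigl[1-x_{\tau+j}(N)\bigr]\geq\frac{(1-\pi)a_j}{4}.
\]
Bayes' rule now gives
\begin{equation}\label{eq:low}
h_t\leq\frac{12}{(1-\pi)k}\leq\frac dc\qquad(\tau+2\leq t\leq\tau+k+1).
\end{equation}

\emph{Step 4: backward induction.} At each of the $k$ dates in \eqref{eq:low}, an agent who meets $E$ has $\Delta(\ell)\geq bq_{t+1}-d-\ell$. By monotonicity of $F$ and \eqref{eq:d},
\[
q_t\geq\pi+(1-\pi)F(bq_{t+1}-d)\geq\min\{q_{t+1},c/b\}+d.
\]
Starting from $q_{\tau+k+2}\geq0$, we obtain
\[
q_{\tau+2}\geq\min\{kd,\ c/b+d\}=c/b+d.
\]
At date $\tau+1$, every type $\ell\leq\bar\ell$ who meets $E$ therefore has
\[
\Delta(\ell)\geq bd-(1-h_{\tau+1})\bar\ell,
\]
which is positive by \eqref{eq:high}. Hence $q_{\tau+1}=1$, contradicting $q_{\tau+1}\leq1-\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(ii) and of existence}\label{app:necessity}

\begin{proof}
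We use the theorem of \citet{Fan1952} and \citet{Glicksberg1952}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values.

Since \eqref{eq:H} fails, some $\ell_0\in[0,c]$ satisfies $\pi+(1-\pi)F(\ell_0)\leq\ell_0/b$. Fix a record system. For each date $t$ and each label $r$ attached to some date-$t$ file, consider a number $x_t(r)\in[0,F(\ell_0)]$ and a belief $\mu_t(r)$ about the honesty and file of a partner with that label. Let $X$ be the set of all such collections, with the product topology. It is a countable product of compact convex subsets of Euclidean spaces.

Take $(x,\mu)\in X$. The joint distribution of honesty and files at date $t$ is a polynomial function of finitely many coordinates of $x$. Let $\nu_t(r)$ be its restriction to label $r$, with total mass $|\nu_t(r)|$. The beliefs consistent with Bayes' rule are the probability vectors $\mu'$ satisfying
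\[
|\nu_t(r)|\,\mu'=\nu_t(r).
\]
They form a nonempty convex set, and this correspondence has a closed graph.

At $(t,r)$, the numbers $h$ and $w$ in \eqref{eq:Delta} are continuous functions of $(x,\mu)$. The cooperation fractions generated by optimal strategies form the interval
\[
I_t(r)=\bigl[\Pr\{\Delta(\ell)>0\},\ \Pr\{\Delta(\ell)\geq0\}\bigr].
\]
By Fatou's lemma, its left endpoint is lower semicontinuous and its right endpoint is upper semicontinuous. Hence $I_t(r)$ has a closed graph.

On $X$, every $q_{t+1}(r')$ lies in $[0,\ell_0/b]$, so $bw\leq\ell_0$. For $\ell\geq\ell_0$, the cost $hc+(1-h)\ell$ is at least $\ell_0$, because $c\geq\ell_0$. Thus $\Pr\{\Delta(\ell)>0\}\leq F(\ell_0)$, and $I_t(r)\cap[0,F(\ell_0)]$ is nonempty.

The product of these intersections and of the sets of consistent beliefs is a correspondence from $X$ into itself that meets the hypotheses of the fixed-point theorem. A fixed point is an equilibrium, and it satisfies $R_t\leq\max_rq_t(r)\leq\ell_0/b\leq1-1/b$.

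Replacing $[0,F(\ell_0)]$ by $[0,1]$ shows that every system has an equilibrium for all parameter values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Here $\sigma=\min\{1,c\}/b$, so $\sigma\leq1/2$, $c\sigma<1$, and $b\eps<\min\{1,c\}$. Fix an equilibrium. Lemma~\ref{lem:chain} gives $x_t(S)=0$.

\emph{Step 1: behavior against $N$.} Since $q_{t+1}\geq\pi$, an agent who meets $N$ has
\[
w=\eps\bigl[q_{t+1}(N)-q_{t+1}\bigr]\leq\eps x_{t+1}(N).
\]
Her cost is at least $\min\{c,\ell\}$, and $b\eps<c$. Hence $x_t(N)\leq b\eps\,x_{t+1}(N)$. Iterating and using $b\eps<1$ gives $x_t(N)=0$. With $\phi=\eps(1-\pi)$, the masses therefore satisfy
\begin{equation}\label{eq:flow}
m_{t+1}=q_tm_t+\phi n_t,\qquad n_{t+1}=1-m_t-\phi n_t.
\end{equation}
Whenever $m_t>0$, Bayes' rule and $q_t\geq\pi$ give
\begin{equation}\label{eq:posterior}
h_{t+1}=\frac{\pi m_t}{m_{t+1}}\leq\frac{\pi}{\pi+\phi n_t/m_t}.
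\end{equation}

\emph{Step 2: a bound on beliefs.} Suppose that $q_{t_0}<1$ for some $t_0$. By Lemma~\ref{lem:chain}, $\bar q=\limsup q_t$ lies in $[\pi,1-\sigma]$. Since $m_{t+1}\leq q_tm_t+\phi$ and $n_{t+1}\geq1-m_t-\phi$,
\[
\limsup m_t\leq\frac{\phi}{1-\bar q},\qquad
\liminf n_t\geq1-\frac{\phi}{1-\bar q}-\phi>0.
\]
The last inequality uses $\phi\leq\sigma^2/4$. In particular $m_t>0$ for large $t$, and
\[
\liminf\frac{\phi n_t}{m_t}\geq(1-\bar q)(1-\phi)-\phi\geq1-\bar q-2\eps.
\]
Put $z=\pi+1-\bar q\in[\sigma,1]$ and $h^*=\pi/z$. Because $2\eps\leq z\sigma/2$ and $\sigma\leq1/2$, inequality \eqref{eq:posterior} yields
\begin{equation}\label{eq:hbound}
\limsup h_t\leq\frac{\pi}{z-2\eps}\leq\frac{h^*}{1-\sigma/2}\leq\Bigl(1+\frac{2\sigma}{3}\Bigr)h^*.
\end{equation}

\emph{Step 3: a bound on the marginal cost.} Let $\bar x=\limsup x_t=(\bar q-\pi)/(1-\pi)$, and define $K(h)=ch+(1-h)\bar x$. First,
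\[
K(0)=\bar x\leq\bar q\leq(b-c\sigma)\bar q.
\]
Next, $h^*\geq\pi$ implies $(1-h^*)\bar x\leq\bar q-\pi$. Also,
\[
\bar q-h^*=\frac{(1-\bar q)(\bar q-\pi)}{z}\geq\sigma(\bar q-\pi)\geq0.
\]
Therefore
\[
K(h^*)\leq c\bar q-c\sigma(\bar q-\pi)+\bar q-\pi
=(b-c\sigma)\bar q-(1-c\sigma)\pi\leq(b-c\sigma)\bar q.
\]
Since $K$ is affine, the same bound holds throughout $[0,h^*]$. The slope of $K$ is at most $c$, and $h^*\leq\bar q$. Thus \eqref{eq:hbound} implies
\begin{equation}\label{eq:cost}
\limsup\bigl[ch_t+(1-h_t)x_t\bigr]\leq\limsup K(h_t)\leq\Bigl(b-\frac{c\sigma}{3}\Bigr)\bar q.
\end{equation}

\emph{Step 4: conclusion.} By Lemma~\ref{lem:chain}(iii), the left side of \eqref{eq:cost} is at least $b\bar q$. This is impossible because $\bar q\geq\pi>0$. Hence $q_t=1$ for all $t$.

Nobody is stigmatized from date $1$ onward, so \eqref{eq:flow} gives $n_{t+1}=(1-\phi)n_t$ for $t\geq1$. Thus $R_t\geq1-n_t\geq1-(1-\phi)^{t-1}$. If $m_0=1$, then $m_t=R_t=1$ at all dates.
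\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
For (i), suppose that all strategic agents defect. Then $q_t(r)\leq\pi$ at every label. A young agent's action affects her file only if her partner is honest, so $w\leq h\pi$. Hence $\Delta(\ell)\leq h(b\pi-c)\leq0$, and defection is optimal.

For (ii), the assumptions give $b\pi<c$ and $1/(1-2\pi)\leq c/2$. Consider a fair system with a single clear label. In this proof, $m_t$, $x_t$, and $q_t$ refer to that label. We construct an equilibrium recursively, letting all agents defect against stigmatized partners.

By fairness all honest old agents are clear, so $m_t\geq\pi$ and the posterior at the clear label is $\pi/m_t$. Let $\kappa_t/m_t$ be the probability that an agent who defects against a clear partner at $t$ is stigmatized. The number $\kappa_t\in[0,m_t]$ is determined by the system and by play before $t$. Define the cutoff
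\[
x_t=
\begin{cases}
0 & \text{if }b\kappa_t\leq c,\\[2pt]
\dfrac{\pi(b\kappa_t-c)}{m_t-\pi} & \text{if }b\kappa_t>c.
\end{cases}
\]
In the second case $m_t\geq\kappa_t>c/b>\pi$, so the ratio is well defined. The identity
\[
m_t-\pi-(1-\pi)(bm_t-c)=(1-m_t)(c-b\pi)\geq0
\]
shows that $x_t\leq\pi/(1-\pi)<1$. Hence $R_t\leq q_t\leq2\pi$. Only agents who defect against clear partners are stigmatized, so
\begin{equation}\label{eq:stigma}
1-m_{t+1}=\kappa_t(1-q_t).
\end{equation}

It remains to check optimality. Against a stigmatized partner, defection secures the clear label, which is the only label that meets any cooperation. Thus $w\leq0$ and defection is optimal. Against a clear partner, cooperation secures the clear label, and
\[
m_t\Delta(\ell)=b\kappa_tq_{t+1}-c\pi-(m_t-\pi)\ell.
\]
If $x_{t+1}=0$, then $q_{t+1}=\pi$ and $x_t$ is optimal by construction. If $x_{t+1}>0$, then $m_{t+1}>c/b$, and \eqref{eq:stigma} gives
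\[
b\kappa_t<\frac{1}{1-2\pi}\leq\frac c2.
\]
In that case $x_t=0$ and $b\kappa_tq_{t+1}\leq c\pi$, so $x_t$ is again optimal.

Finally, a fair system has at least one clear label. If it has at most two labels, then either exactly one is clear or both are. When both are clear, defection by all strategic agents makes $q_t(r)=\pi$ at each label. Then $w=0$, and this is an equilibrium with $R_t=\pi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amnesty}}

\begin{proof}
Lemma~\ref{lem:chain} applies. Suppose that $q_{t_0}<1$, and use the notation of Appendix~\ref{app:sufficiency} with $k$ large. Now $m_{t+1}=q_tm_t+\eps_t(1-m_t)$, so the derivation of \eqref{eq:mass} is unchanged. For $t=\tau+j$ with $1\leq j\leq k$, we have $m_t\leq3\eps_t/k\leq1/2$. Therefore
\[
h_{t+1}=\pi\,\frac{m_t+\eps_t(1-m_t)}{q_tm_t+\eps_t(1-m_t)}\in\bigl[\pi,\ \pi(1+6/k)\bigr].
\]
Take $k\geq12c$. For $\tau+2\leq t\leq\tau+k+1$, Lemma~\ref{lem:chain}(iii) gives
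\[
bq_{t+1}\leq ch_t+(1-\pi)x_t\leq c\pi+\frac\pi2+q_t-\pi.
\]
Since $q_{t+1}\geq\pi$, it follows that $q_t\geq q_{t+1}+\pi/2$ at $k$ consecutive dates. This is impossible for $k>2/\pi$. Hence $q_t=m_t=R_t=1$ at all dates.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:errors}}

\begin{proof}
Let $\beta=\delta(1-\eta)$. The reward for cooperating with $E$ is now $\beta bq_{t+1}$. The proof of Lemma~\ref{lem:chain} shows that $q_t(S)=0$ and that $q_t<1$ implies
\begin{equation}\label{eq:noisy}
q_{t+1}\leq\frac{1-\sigma}{\beta}\leq1-\frac\sigma2,
\qquad
\beta bq_{t+1}\leq ch_t+(1-h_t)x_t.
\end{equation}
Here we used $\beta\geq1-\sigma/2$. Step 1 of Appendix~\ref{app:uniform} again gives $x_t(N)=0$. The equation for $n_{t+1}$ is unchanged, while $m_{t+1}=(1-\eta)q_tm_t+\phi n_t$. Hence $m_{t+1}\leq q_tm_t+\phi$ still holds, and for $m_t>0$,
\[
h_{t+1}\leq\frac{(1-\eta)\pi}{(1-\eta)\pi+\phi n_t/m_t}\leq\frac{\pi}{\pi+\phi n_t/m_t}.
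\]

Suppose that $q_{t_0}<1$. Then $\bar q\leq1-\sigma/2$, and $\eps\leq(\sigma/2)^2/4$. Steps 2 and 3 of Appendix~\ref{app:uniform} therefore apply with $\sigma/2$ in place of $\sigma$. Together with \eqref{eq:noisy}, they give $\beta b\bar q\leq(b-c\sigma/6)\bar q$. But $b\sigma\leq c$ implies $\beta b\geq b-c\sigma/8$, a contradiction. Hence $q_t=1$ for all $t$.

The label distribution now follows a finite Markov chain. It moves from $E$ to $S$ with probability $\eta$, from $S$ to $N$ with probability one, and from $N$ to $E$ with probability $\phi$, and otherwise stays put. The chain has a single recurrent class, which is aperiodic. Its distribution converges, and the limiting mass of $E$ is $(1+\eta+\eta/\phi)^{-1}$. Since $R_t=m_t+\pi n_t$, the bound follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baliga and Sj\"ostr\"om(2004)]{BaligaSjostrom2004}
Baliga, S., and T. Sj\"ostr\"om (2004). Arms races and negotiations. \emph{Review of Economic Studies} 71, 351--369.

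\bibitem[Bhaskar(1998)]{Bhaskar1998}
Bhaskar, V. (1998). Informational constraints and the overlapping generations model: Folk and anti-folk theorems. \emph{Review of Economic Studies} 65, 135--149.

\bibitem[Bhaskar and Thomas(2019)]{BhaskarThomas2019}
Bhaskar, V., and C. Thomas (2019). Community enforcement of trust with bounded memory. \emph{Review of Economic Studies} 86, 1010--1032.

\bibitem[Clark et~al.(2021)]{ClarkFudenbergWolitzky2021}
Clark, D., D. Fudenberg, and A. Wolitzky (2021). Record-keeping and cooperation in large societies. \emph{Review of Economic Studies} 88, 2179--2209.

\bibitem[Fan(1952)]{Fan1952}
Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proceedings of the National Academy of Sciences} 38, 121--126.

\bibitem[Glicksberg(1952)]{Glicksberg1952}
Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

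\bibitem[Granovetter(1978)]{Granovetter1978}
Granovetter, M. (1978). Threshold models of collective behavior. \emph{American Journal of Sociology} 83, 1420--1443.

\bibitem[Halac et~al.(2021)]{HalacLipnowskiRappoport2021}
Halac, M., E. Lipnowski, and D. Rappoport (2021). Rank uncertainty in organizations. \emph{American Economic Review} 111, 757--786.

\bibitem[Heller and Mohlin(2018)]{HellerMohlin2018}
Heller, Y., and E. Mohlin (2018). Observations on cooperation. \emph{Review of Economic Studies} 85, 2253--2282.

\bibitem[Kandori(1992)]{Kandori1992}
Kandori, M. (1992). Social norms and community enforcement. \emph{Review of Economic Studies} 59, 63--80.

\bibitem[Koh et~al.(2024)]{KohSanguanmooUzui2024}
Koh, A., S. Sanguanmoo, and K. Uzui (2024). Informational puts. arXiv:2411.09191.

\bibitem[Kreps et~al.(1982)]{KrepsEtAl1982}
Kreps, D. M., P. Milgrom, J. Roberts, and R. Wilson (1982). Rational cooperation in the finitely repeated prisoners' dilemma. \emph{Journal of Economic Theory} 27, 245--252.

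\bibitem[Li and Lukyanov(2025)]{LiLukyanov2025}
Li, D., and G. Lukyanov (2025). Honesty, stigma, and cooperation in an overlapping-generations game. arXiv:2509.04748.

\bibitem[Morris et~al.(2024)]{MorrisOyamaTakahashi2024}
Morris, S., D. Oyama, and S. Takahashi (2024). Implementation via information design in binary-action supermodular games. \emph{Econometrica} 92, 775--813.

\bibitem[Okuno-Fujiwara and Postlewaite(1995)]{OkunoPostlewaite1995}
Okuno-Fujiwara, M., and A. Postlewaite (1995). Social norms and random matching games. \emph{Games and Economic Behavior} 9, 79--109.

\bibitem[Pei(2024)]{Pei2024}
Pei, H. (2024). Community enforcement with endogenous records. arXiv:2401.00839.

\bibitem[Sugden(1986)]{Sugden1986}
Sugden, R. (1986). \emph{The Economics of Rights, Co-operation and Welfare}. Oxford: Basil Blackwell.

\bibitem[Tirole(1996)]{Tirole1996}
Tirole, J. (1996). A theory of collective reputations (with applications to the persistence of corruption and to firm quality). \emph{Review of Economic Studies} 63, 1--22.

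\end{thebibliography}

\end{document}
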